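\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\FDPD}{\mathrm{FDPD}_{\varphi,\alpha}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{Characterizing the Functional Density Power Divergences\\ by Contaminating a Uniform Density}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density power divergence and its logarithmic version are standard tools of robust inference. Both arise by applying a function $\varphi$ to three power integrals of a pair of densities. Ray, Pal, Kar and Basu showed, with no regularity assumption on $\varphi$, that this construction gives a divergence exactly when $x\mapsto\varphi(e^x)$ is convex, strictly increasing, and finite on the real line. We give a short proof of their theorem in the same generality. Comparing a uniform density with a contaminated copy of itself yields a single inequality, from which all three properties follow directly. The proof needs neither a continuity argument for $\varphi$ nor auxiliary lemmas on convex functions.
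\end{abstract}

\section{Introduction}

Many robust statistical procedures fit a model by minimizing a divergence between densities. Two prominent choices are the density power divergence (DPD) of~\cite{BHHJ} and the logarithmic density power divergence (LDPD); see~\cite{JHHB},~\cite{FE}. Ray, Pal, Kar and Basu~\cite{RPKB} placed both in the class of functional density power divergences (FDPD), whose members are indexed by a function $\varphi$, and determined which functions are admissible.

Sufficiency of their condition follows quickly from H\"older's inequality. The work lies in necessity, because $\varphi$ is not assumed to be continuous, measurable or finite. The proof in~\cite{RPKB} uses a limiting family of unbounded densities, a regularization by left limits, and three lemmas on convexity and continuity. The later treatments known to us build on that proof. The extension to non-negative functions in~\cite[Theorem~7]{Kob} refers back to it. The extension to generalized alpha-beta divergences in~\cite[Theorem~4.2]{RBGB} assumes, for simplicity, that the generating function is continuously differentiable; its authors note that the proof becomes more involved without this assumption.

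Our purpose is to simplify the proof while assuming nothing about $\varphi$. We use step densities whose three power integrals can be prescribed one after another, and we obtain convexity from a single estimate against a chord. The only result quoted without proof is H\"older's inequality, with its case of equality.

\section{The DPD and the LDPD}

Fix $\alpha>0$. Integrals are over $\R$, and both integrals and almost everywhere statements refer to Lebesgue measure. Let $\mathcal{L}_\alpha$ be the set of probability densities $f$ with $\int f^{1+\alpha}<\infty$. A \emph{divergence} on $\mathcal{L}_\alpha$ is a map $D:\mathcal{L}_\alpha\times\mathcal{L}_\alpha\to[0,\infty]$ such that $D(g,f)=0$ if and only if $g=f$ a.e. The DPD is
\begin{equation}\label{dpd}
\mathrm{DPD}_\alpha(g,f):=\int f^{1+\alpha}-\Big(1+\frac1\alpha\Big)\int f^\alpha g+\frac1\alpha\int g^{1+\alpha},
\end{equation}
and the LDPD is the same expression with each integral replaced by its logarithm.

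It is convenient to work with these logarithms. With $\log 0=-\infty$ and $e^{-\infty}=0$, put
\begin{equation}\label{xyz}
x=\log\int f^{1+\alpha},\qquad y=\log\int g^{1+\alpha},\qquad z=\log\int f^\alpha g,
\end{equation}
so that $x,y\in\R$. Throughout, $\lambda:=\alpha/(1+\alpha)\in(0,1)$.

For non-negative functions $u,v$ with finite positive integrals, H\"older's inequality states that $\int u^\lambda v^{1-\lambda}\le(\int u)^\lambda(\int v)^{1-\lambda}$, with equality if and only if $u$ and $v$ are proportional a.e. Take $u=f^{1+\alpha}$ and $v=g^{1+\alpha}$. Since proportional probability densities coincide, we obtain
\begin{equation}\label{holder}
z<\lambda x+(1-\lambda)y\qquad\text{unless } g=f \text{ a.e., in which case } x=y=z.
\end{equation}

\section{The Functional Density Power Divergence}

For an arbitrary function $\varphi:[0,\infty)\to[-\infty,\infty]$, consider, as in~\cite{RPKB}, the expression
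\begin{equation}\label{fdpd}
\FDPD(g,f):=\varphi\Big(\int f^{1+\alpha}\Big)-\Big(1+\frac1\alpha\Big)\varphi\Big(\int f^\alpha g\Big)+\frac1\alpha\,\varphi\Big(\int g^{1+\alpha}\Big).
\end{equation}
To call it a divergence includes the requirement that it be well defined, that is, never of the form $\infty-\infty$, for $g,f\in\mathcal{L}_\alpha$. Set $\psi(t):=\varphi(e^t)$ for $t\in[-\infty,\infty)$. In the notation~(\ref{xyz}),
\begin{equation}\label{logform}
\lambda\,\FDPD(g,f)=\lambda\psi(x)+(1-\lambda)\psi(y)-\psi(z).
\end{equation}

\begin{remark}\label{endpoint}
If $\psi$ is increasing on $[-\infty,\infty)$ and finite on $\R$, its convexity need only be checked on $\R$. Indeed, a convex combination giving weight $s\in(0,1)$ to $-\infty$ equals $-\infty$, and $\psi(-\infty)\le s\psi(-\infty)+(1-s)\psi(t)$ holds by monotonicity.
\end{remark}

\section{Characterization of the FDPD family}

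The next two propositions make up the theorem of~\cite{RPKB}. We begin with sufficiency, where the argument is the original one.

\begin{proposition}\label{suff}
If $\psi$ is convex and strictly increasing on $[-\infty,\infty)$ and $\psi(\R)\subseteq\R$, then $\FDPD$ is a divergence on $\mathcal{L}_\alpha$ for every $\alpha>0$.
\end{proposition}

\begin{proof}
Since $\psi(x)$ and $\psi(y)$ are finite, (\ref{logform}) is well defined. If $g=f$ a.e., then $x=y=z$ and it vanishes. Otherwise it is positive, because~(\ref{holder}) gives
\[
\psi(z)<\psi\big(\lambda x+(1-\lambda)y\big)\le\lambda\psi(x)+(1-\lambda)\psi(y).\qedhere
\]
\end{proof}

We turn to the converse, for which a single value of $\alpha$ is enough.

\begin{proposition}\label{nec}
Let $\alpha>0$ and $\varphi:[0,\infty)\to[-\infty,\infty]$. If $\FDPD$ is a divergence on $\mathcal{L}_\alpha$, then $\psi$ is convex and strictly increasing on $[-\infty,\infty)$ and $\psi(\R)\subseteq\R$.
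\end{proposition}

\begin{proof}
We claim that, for all real $y\le x$,
\begin{equation}\label{key}
\psi(z)<\lambda\psi(x)+(1-\lambda)\psi(y)\qquad\text{whenever}\quad-\infty\le z<\lambda x+(1-\lambda)y.
\end{equation}
Given such $x,y,z$, put $\theta=e^{-x/\alpha}$ and $p=e^{z-x}$. Then $0\le p<1$, since $z<x$. For $\tau>0$, the functions
\begin{equation}\label{pair}
f=\frac1\theta\,\mathbf{1}_{(0,\theta)},\qquad g=pf+\frac{1-p}{\tau}\,\mathbf{1}_{(-\tau,0)}
\end{equation}
belong to $\mathcal{L}_\alpha$, differ on $(-\tau,0)$, and satisfy
\[
\int f^{1+\alpha}=e^x,\qquad\int f^\alpha g=pe^x=e^z,\qquad\int g^{1+\alpha}=e^{(1+\alpha)z-\alpha x}+(1-p)^{1+\alpha}\tau^{-\alpha}.
\]
In the last sum, the first term is less than $e^y$ by the assumption on $z$, and the second takes every positive value as $\tau$ varies. Choose $\tau$ so that the sum is $e^y$. By~(\ref{logform}), the inequality $\FDPD(g,f)>0$ is then~(\ref{key}).

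Taking $y=x$ in~(\ref{key}) shows that $\psi$ is strictly increasing on $[-\infty,\infty)$. In particular $\psi(x-1)<\psi(x)<\psi(x+1)$ for real $x$, so $\psi$ is finite on $\R$.

For convexity, fix real $a<b$, let $\ell$ be the affine function that agrees with $\psi$ at $a$ and $b$, and put
\[
h=\psi-\ell,\qquad M=\sup_{[a,b]}h,\qquad c=\max\{\lambda,1-\lambda\}<1.
\]
Then $h(a)=h(b)=0$, and $0\le M\le\psi(b)-\psi(a)<\infty$ by monotonicity. Let $a\le z<w\le b$. We can write $w=\lambda x+(1-\lambda)y$ with $a\le y\le x\le b$ and either $y=a$ or $x=b$: starting from $x=y=a$, raise $x$ to $b$ and then raise $y$ to $b$, and the weighted mean sweeps out $[a,b]$. One of $h(x),h(y)$ is thus zero and the other is at most $M$, so~(\ref{key}) gives
\begin{equation}\label{chord}
\psi(z)<\ell(w)+\lambda h(x)+(1-\lambda)h(y)\le\ell(w)+cM.
\end{equation}
Letting $w\downarrow z$, we get $h(z)\le cM$ for every $z\in[a,b)$. As $h(b)=0$, it follows that $M\le cM$, and hence $M=0$. Thus $\psi$ lies on or below each of its chords over $\R$, and Remark~\ref{endpoint} extends convexity to $[-\infty,\infty)$.
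\end{proof}

\begin{remark}
The plan of testing the divergence on explicit densities comes from~\cite{RPKB}. There the densities are proportional to $t^\gamma\mathbf{1}_{(0,\theta)}(t)$, the cross integral splits into two cases, and $\gamma$ is sent to the integrability threshold $-1/(1+\alpha)$. A separate pair, which is~(\ref{pair}) with $p=0$ and $\tau=\theta$ up to the placement of the intervals, deals with $\varphi(0)$. A second limit shows that the left limit function $\psi(\cdot-)$ satisfies the convexity inequality with weight $\lambda$. Three lemmas then show that this function is continuous, that it is convex, and that it equals $\psi$. In the proof above, (\ref{pair}) replaces both test families, and~(\ref{chord}) replaces the regularization and the three lemmas. Continuity of $\psi$ is never needed, because the only limit is taken in the affine function $\ell$.
\end{remark}

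\begin{remark}
Both ingredients have antecedents. The fact that contamination lying away from $f$ merely rescales $\int f^\alpha g$ underlies the robustness analysis of~\cite{FE}. Subtracting a chord and examining the supremum is classical, and is done for continuous functions in~\cite[Lemma~2]{RPKB}. Writing a point as a mean of an endpoint and another point is a familiar device in the theory of approximately convex functions that grew out of~\cite{BD}; see, e.g.,~\cite{NN},~\cite{DHR} for that theory. What we add is that the pair~(\ref{pair}) realizes every triple in~(\ref{key}) exactly, and that the endpoint device applies directly to~(\ref{key}), although that inequality requires $y\le x$ and excludes the weighted mean itself.
\end{remark}

\begin{remark}
The only property of Lebesgue measure used above is that there are disjoint sets of any two prescribed measures $\theta,\tau\in(0,\infty)$. Both proofs therefore hold on every measure space with this property, including $\R^d$ with Lebesgue measure.
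\end{remark}

Together, Propositions~\ref{suff} and~\ref{nec} recover the characterization in full. Their proofs also show that a function $\varphi$ which fails to generate a divergence already fails on a uniform density and a copy of it contaminated by one other uniform density.

\begin{thebibliography}{9}

\bibitem{BHHJ}
A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones.
Robust and efficient estimation by minimising a density power divergence.
\emph{Biometrika}, 85(3):549--559, 1998.

\bibitem{BD}
F.~Bernstein and G.~Doetsch.
Zur Theorie der konvexen Funktionen.
\emph{Mathematische Annalen}, 76:514--526, 1915.

\bibitem{DHR}
S.~J. Dilworth, R.~Howard and J.~W. Roberts.
A general theory of almost convex functions.
arXiv:math/0101262, 2001.

\bibitem{FE}
H.~Fujisawa and S.~Eguchi.
Robust parameter estimation with a small bias against heavy contamination.
\emph{Journal of Multivariate Analysis}, 99(9):2053--2081, 2008.

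\bibitem{JHHB}
M.~C. Jones, N.~L. Hjort, I.~R. Harris and A.~Basu.
A comparison of related density-based minimum divergence estimators.
\emph{Biometrika}, 88(3):865--873, 2001.

\bibitem{Kob}
M.~Kobayashi.
Relationship between H\"older divergence and functional density power divergence: intersection and generalization.
arXiv:2504.17008, 2025.

\bibitem{NN}
C.~T. Ng and K.~Nikodem.
On approximately convex functions.
\emph{Proceedings of the American Mathematical Society}, 118(1):103--108, 1993.

\bibitem{RPKB}
S.~Ray, S.~Pal, S.~K. Kar and A.~Basu.
Characterizing the functional density power divergence class.
\emph{IEEE Transactions on Information Theory}, 69(2):1141--1146, 2023.
Results are numbered here as in arXiv:2105.06094.

\bibitem{RBGB}
S.~Roy, S.~Basu, A.~Ghosh and A.~Basu.
Characterization of generalized alpha-beta divergence and associated entropy measures.
arXiv:2507.04637, 2025.

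\end{thebibliography}

\end{document}
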